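\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{Random Growth and Threshold Discharge: Existence, Uniqueness and Sharp Fitting Bounds without the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
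Zhang and Ringland generate joint distributions of hospital charge and length of stay (LOS) by discharging a patient when a function of current charge and time falls below a uniform threshold. In their construction the charge grows deterministically. We ask what the same mechanism can fit when the growth is an arbitrary random process. For every c\`adl\`ag process and every finite target measure, we prove that there is a unique threshold rule filling the target. This removes the Markov assumption from the Heath--Fitzsimmons construction of randomized hitting times. We deduce that, whatever the true discharge mechanism, one threshold rule fits the joint distribution within $1/e$ in total variation, and another loses at most $1$ in expected log-likelihood. These constants are sharp, as are our bounds for all R\'enyi divergences. Exact fitting of all stopping times characterizes the strong Markov property. For hazard rates depending on current charge and time, the loss in log-likelihood is unbounded.
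\end{abstract}

\section{Introduction}

A hospital bill and the stay that produces it end at the same moment, so it is natural to model them together, as in \cite{gardiner,polverejan}. Zhang and Ringland \cite{ZR} do this with a Random Growth process with a Random Stopping Time (RGRST). Their likelihood rests on a particular discharge mechanism: each patient draws one uniform number on admission, and leaves when a function of current charge and time falls below it. They run this mechanism along the solutions of an ordinary differential equation, obtained by averaging the charge rate, and use it to generate prescribed joint densities of charge and length of stay (LOS) \cite[Lemmas 2.5, 2.6 and Theorem 2.7]{ZR}.

Along such solutions the current charge determines the whole path. In a general RGRST model, two patients with the same bill on the same day may have different futures, and the doctor may know which is which. This suggests a question. \emph{If the growth process is left as it is, how much of the joint distribution of charge and LOS can the threshold mechanism reproduce?}

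For Markov processes, questions of this kind belong to the theory of Skorokhod embedding \cite{rost}. The closest result is due to Fitzsimmons \cite{fitz}, who extended work of Heath \cite{heath}. For a transient right Markov process, every stopping distribution is obtained by hitting a set drawn at random from a nested family. Henderson, Hobson and Zeng \cite{HHZ} use mixtures of exit times for one-dimensional diffusions. Sokolov \cite{sokolov} shows that, for a Markov process, a path-dependent stopping intensity can be replaced by a function of state and time without changing the joint law of stopped state and time. All these results use the Markov property, which fails for RGRST growth unless the charge rate is a function of charge and time.

With finitely many paths and dates, our question is related to online bipartite matching. Regard paths as servers, and pairs (charge, date) as requests arriving in time order. The filling rule below is then the water-filling algorithm, whose ratio $1-1/e$ is classical \cite{KVV,KP}. Its optimality for other functions of the server loads is studied in \cite{BDK}. Likelihood is instead a function of the fractions of the requests that are served, and we use a different rule for it. The constant $1/e$ also appears in the prophet inequality of Hill and Kertz \cite{HK}. Dualizing that inequality leads to mixtures of hitting times of unrelated sets, and does not supply a single threshold function.

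In this paper, we construct the threshold rule for an arbitrary c\`adl\`ag process in a Polish space, with no Markov, transience or smoothness assumption. This is the main difficulty, since neither potential theory nor induction over dates is available. We then find the worst-case fitting error of threshold rules exactly, in total variation and in every R\'enyi divergence.

Section 2 states the existence and uniqueness theorem and determines when exact fitting is possible. Section 3 gives the sharp bounds and compares threshold rules with hazard rules. The longer proofs are in the appendices.

\section{Continuous-Time RGRST Process with Threshold Discharge}

An RGRST model consists of a potential charge $G_t=Y_0+\int_0^t\epsilon_s\,ds$, with $\epsilon_s\ge0$, and a finite random time $T$, the LOS. The actual charge is $Y_t=G_{t\wedge T}$. Putting
\begin{equation}\label{spacetime}
X_t=(G_t,t),
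\end{equation}
the observed pair (charge, LOS) is $X_T$. Unless \eqref{spacetime} is specified, $X$ will be any c\`adl\`ag process with values in a Polish space $\X$.

\begin{definition}
Let $U$ be uniform on $(0,1)$ and independent of $X$. The \emph{threshold rule} of a Borel function $\phi:\X\to[0,1]$ and its stopped distribution are
\[
\tau_\phi=\inf\{t\ge0:\phi(X_t)\le U\},\qquad \nu_\phi(A)=\Prob(X_{\tau_\phi}\in A).
\]
Here $\inf\emptyset=\infty$, and an event $\{X_\tau\in A\}$ always includes the condition $\tau<\infty$.
\end{definition}

The construction in \cite{ZR} takes $\phi(y,t)=\Prob(T>t\mid G_t=y)$ and replaces $G$ by the solution of $y'=\tilde q(y,t)$, where $\tilde q(y,t)=\E(\epsilon_t\mid G_t=y)$.\footnote{This replacement does not preserve the joint distribution without a further hypothesis. Since $\E G_T=\E Y_0+\int_0^\infty\E(\epsilon_t\one_{T>t})\,dt$, it drops the term $\int_0^\infty\E\,\mathrm{Cov}(\epsilon_t,\one_{T>t}\mid G_t)\,dt$ from the mean charge. No result of \cite{ZR} is used in our proofs.} We keep $G$ and solve for $\phi$.

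\subsection{Prescribing the Distribution of Charge and LOS}

Let $\nu$ be a finite Borel measure on $\X$. We ask $\phi$ to have two properties.

\begin{property}\label{regular}
The infimum is attained: $\phi(X_{\tau_\phi})\le U$ a.s.\ on $\{\tau_\phi<\infty\}$.
\end{property}

\begin{property}\label{fills}
$\nu_\phi\le\nu$, and the two measures agree on $\{\phi>0\}$.
\end{property}

We call $\phi$ \emph{regular} if it has Property \ref{regular}, and say that $\phi$ \emph{fills} $\nu$ if it has both. Thus the target is never exceeded, and it is missed only at states where every patient still present is discharged.

\begin{theorem}\label{main}
For every c\`adl\`ag process $X$ and every finite measure $\nu$, there is a function $\phi$ that fills $\nu$. The time $\tau_\phi$ is almost surely unique. It is the earliest regular threshold rule whose stopped distribution is dominated by $\nu$.
\end{theorem}

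The theorem rests on two lemmas. An \emph{allocation} is a process $L$, measurable as a function of the path of $X$ and of time, with nondecreasing right-continuous paths in $[0,1]$. We set $L_{0-}=0$, take time integrals over $[0,\infty)$, and write
\[
\nu^L(A)=\E\int\one_A(X_t)\,dL_t .
\]

\begin{lemma}\label{existence}
There are an allocation $L$ and a Borel function $\phi:\X\to[0,1]$ such that:
\begin{enumerate}
\item[(i)] almost surely, $\phi(X_t)\ge1-L_t$ for all $t$, with equality for $dL$-almost all $t$;
\item[(ii)] $\nu^L\le\nu$, and the two measures agree on $\{\phi>0\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{comparison}
Suppose that $\phi$ fills $\nu$ and that $\phi'$ is regular.
\begin{enumerate}
\item[(i)] If $\nu_{\phi'}\le\nu$, then $\tau_\phi\le\tau_{\phi'}$ a.s.
\item[(ii)] $\sup_A(\nu-\nu_{\phi'})(A)\ge(\nu-\nu_\phi)(\X)$.
\item[(iii)] In the case \eqref{spacetime}, $\Prob(\tau_{\phi'}\le t<\tau_\phi)\le\sup_A(\nu_{\phi'}-\nu)(A)$ for every $t$.
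\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix A.

\begin{proof}[Proof of Theorem \ref{main}]
Take $L$ and $\phi$ from Lemma \ref{existence}, and let $\theta=\inf\{t:1-L_t\le U\}$. By right-continuity, $\Prob(\theta\le t\mid X)=L_t$. For $t<\theta$ we have $\phi(X_t)\ge1-L_t>U$. Since $\theta$ has conditional law $dL$ on $[0,\infty)$, we also have $\phi(X_\theta)=1-L_\theta\le U$ a.s.\ on $\{\theta<\infty\}$. Hence $\tau_\phi=\theta$, the function $\phi$ is regular, and $\nu_\phi=\nu^L$. So $\phi$ fills $\nu$. Minimality and uniqueness follow from Lemma \ref{comparison}(i).
\end{proof}

\subsubsection{Application to Estimation}

Suppose that the law of $G$ is given and that discharge does follow a regular threshold rule. Theorem \ref{main} shows that the joint distribution $\nu$ of charge and LOS identifies this rule, without parametric assumptions. The identification is stable. If $\hat\phi$ fills an estimate $\hat\nu$, then Lemma \ref{comparison}(iii), applied in both directions, gives
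\[
\sup_t\Prob\big(\one_{\tau_{\hat\phi}>t}\ne\one_{\tau_\phi>t}\big)\le|\hat\nu-\nu|(\X).
\]
An $L^1$-consistent estimator of the joint density therefore yields a consistent estimator of the discharge decision, at the same rate or better.

\subsection{Flexibility of Threshold Rules}

Let $(\F_t)$ be the usual augmentation of the filtration generated by $G$ and by an independent uniform variable known at time $0$. Stopping times refer to this filtration, so they may be randomized.

\begin{theorem}\label{flex}
Let $G$ be c\`adl\`ag and $X_t=(G_t,t)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every finite stopping time $T$, there is a regular $\phi$ such that $\nu_\phi$ is the law of $X_T$.
\item[(b)] $X$ is strong Markov, in the sense that for every bounded stopping time $S$, the $\sigma$-field $\F_S$ and the process $(X_{S+t})_{t\ge0}$ are conditionally independent given $X_S$.
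\end{enumerate}
If $G$ is an RGRST growth process and $\tilde q$ is locally Lipschitz, these conditions hold if and only if $G$ almost surely solves $y'=\tilde q(y,t)$.
\end{theorem}

The proof is in Appendix B. The implication (b)$\Rightarrow$(a) is a space-time form of the theorem of \cite{heath,fitz}, and we recover it from Theorem \ref{main} in a few lines. The converse shows that, under the smoothness assumed in \cite{ZR}, deterministic growth is the only case of full flexibility. In every other case there is a fitting error to be measured.

\section{Fitting Error of Threshold Rules}

\subsection{Likelihood and Other Criteria}

Let $\nu$ be the true law of $X_T$, and let $\mu$ be a fitted stopped distribution. Any missing mass of $\mu$ is placed at an extra point, so a patient who is never discharged counts as a misfit. Write $\rho$ for the density of the absolutely continuous part of $\mu$ with respect to $\nu$. The total variation distance is
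\[
\dTV(\nu,\mu)=\sup_A(\nu-\mu)(A)=\int(1-\rho)^+d\nu,
\]
and the R\'enyi divergences are
\[
D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\ln\int\rho^{1-\alpha}d\nu\quad(0<\alpha\ne1),\qquad D_1(\nu\|\mu)=-\int\ln\rho\,d\nu .
\]
The Kullback--Leibler divergence $D_1$ is the expected loss of log-likelihood per patient. It is the population criterion of the full maximum likelihood method of \cite{ZR}. Put
\[
C_\alpha=\frac{\alpha\ln\alpha}{\alpha-1},\qquad C_1=1.
\]

\begin{theorem}\label{bounds}
Let $X$ be c\`adl\`ag, let $T$ be any finite random time, not necessarily a stopping time, and let $\nu$ be the law of $X_T$.
\begin{enumerate}
\item[(i)] A function $\phi$ that fills $\nu$ minimizes $\dTV(\nu,\nu_\phi)$ among regular functions, and
\[
\dTV(\nu,\nu_\phi)=\Prob(\tau_\phi=\infty)\le1/e .
\]
\item[(ii)] For each $\alpha>0$ there is a regular $\phi$ solving
\begin{equation}\label{selfconsistent}
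\nu_\phi(dx)=\alpha^{-1}\phi(x)\,\nu(dx),
\end{equation}
and it satisfies $D_\alpha(\nu\|\nu_\phi)\le C_\alpha$.
\end{enumerate}
\end{theorem}

For $\alpha=1$, Equation \eqref{selfconsistent} says that the threshold function is itself the likelihood ratio of the fitted model to the true one. For $\alpha=2$, the bound says that Pearson's chi-square divergence is at most $3$. If $X_t=(G_t,t)$ and $T\le t_0$, we can set $\phi=0$ for $t\ge t_0+1$. Every patient is then discharged, and none of the fitting errors changes.

The worst case occurs already when the charge rate has two phases.

\begin{proposition}\label{sharp}
Let $X_t=(G_t,t)$.
\begin{enumerate}
\item[(i)] Let $T$ be standard exponential and $G_t=t+(t-T)^+$. Then every regular $\phi$ has $\dTV(\nu,\nu_\phi)\ge1/e$ and $D_\alpha(\nu\|\nu_\phi)\ge C_\alpha$ for all $\alpha>0$.
\item[(ii)] Fix $\alpha>0$ and $\varepsilon>0$. There is an RGRST model in which $G$ has $C^\infty$ paths, $1\le\epsilon_t\le9$, $T$ is a stopping time and $\nu$ has a $C^\infty$ density, with the following property. The stopped distribution $\mu$ of any threshold rule, regular or not, or of any mixture of such rules, has $\dTV(\nu,\mu)\ge1/e-\varepsilon$ and $D_\alpha(\nu\|\mu)\ge C_\alpha-\varepsilon$.
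\end{enumerate}
\end{proposition}

\subsection{Comparison with Hazard Rules}

A more familiar way to let discharge depend on current charge and time is a \emph{hazard rule}
\[
\tau=\inf\Big\{t:\int_0^th(G_s,s)\,ds\ge\xi\Big\},
\]
where $h\ge0$ is Borel and $\xi$ is an independent standard exponential variable. Along a deterministic flow, a smooth hazard rule is a threshold rule in another parametrization. Under random growth the two classes behave very differently.

\begin{proposition}\label{hazard}
For every $N$ there is an RGRST model, with the regularity in Proposition \ref{sharp}(ii) and with $T$ bounded, in which the stopped distribution $\mu$ of every hazard rule has $D_1(\nu\|\mu)\ge N$.
\end{proposition}

The results of this section are proved in Appendix C.

\section{Discussion}

The uniform threshold enters \cite{ZR} as a device for constructing a process. Our results give a statistical reason to use it. It can be identified from the joint distribution, and its loss in log-likelihood is at most $1$ per patient, however much the true discharge decision depends on history or on hidden information. Hazard rules based on the same two variables have no such guarantee.

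We have taken the law of $G$ as given. Records of totals at discharge do not determine it, so in practice it must come from a model or from more detailed data. Our bounds also concern the full class of Borel threshold functions. We leave open when the functions in Theorem \ref{bounds} are smooth, and how well small parametric families approximate them.

\begin{appendices}

\section{}

\subsection{Proof for Lemma \ref{existence}}

We take $\Omega$ to be the Skorokhod space of paths, which is Polish, and take all random variables and processes to be Borel. We use Kellerer's duality theorem, with dual attainment \cite[Section 2]{kellerer}, in the following form.

\begin{quote}
Let $c:\Omega\times\X\to[0,1]$ be such that $\{c>s\}$ is analytic for every $s$. Suppose that $\int c\,d\pi\le v$ for every measure $\pi$ whose marginals are dominated by $\Prob$ and $\nu$. Then there are Borel functions $a:\Omega\to[0,1]$ and $\phi:\X\to[0,1]$ with $a(\omega)+\phi(x)\ge c(\omega,x)$ everywhere and $\E a+\int\phi\,d\nu\le v$.
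\end{quote}
To deduce this from the version with prescribed marginals, add to the two spaces points of masses $\nu(\X)$ and $1$ respectively, and extend $c$ by zero. A dual optimizer can be made nonnegative by moving a constant between $a$ and $\phi$, and can then be truncated at $1$.

We solve a variational inequality by finite-dimensional approximation, in the manner of \cite{HS}, and take weak limits of allocations as in \cite{BC}. The form involved is not weakly continuous, because mass can approach a jump of the limit from either side. An energy comparison will show that this does not happen.

\medskip\noindent\emph{Step 1: finite games.}
Let $\K$ be the convex set of allocations with $\nu^L\le\nu$, and put
\[
B(L,M)=\E\int(1-L_t)\,dM_t .
\]
This is affine in each argument. Integration by parts gives, for any allocation,
\begin{equation}\label{energy}
B(L,L)=\E\Big[L_\infty-\tfrac12L_\infty^2-\tfrac12\sum_t(\Delta L_t)^2\Big].
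\end{equation}
For a finite nonempty $J\subset\K$, consider the symmetric two-player game in which playing $M\in J$ against $L\in J$ pays $B(L,M)$. It has a symmetric mixed equilibrium \cite{nash}. So there is $L^J$ in the convex hull of $J$ with
\[
B(L^J,M)\le B(L^J,L^J)\qquad(M\in J).
\]
Fix an ultrafilter on these finite sets that contains $\{J:M\in J\}$ for every $M\in\K$. Below, $\lim$ is the limit along this ultrafilter. For random variables it is the weak limit in $L^2$. Such limits preserve equalities and inequalities that hold on a fixed event. With $v=\lim B(L^J,L^J)$, we have
\begin{equation}\label{VI}
\lim B(L^J,M)\le v\qquad(M\in\K).
\end{equation}

\medskip\noindent\emph{Step 2: the limit and its jumps.}
For rational $q\ge0$, choose versions of $\Lambda_q=\lim L^J_q$ that take values in $[0,1]$ and are nondecreasing in $q$. Define the allocation $L_t=\inf_{q>t}\Lambda_q$, and put $\kappa=\lim L^J_\infty-L_\infty\ge0$. If $S$ is a finite random time, comparison on the events $\{q<S\}$ and $\{q>S\}$ gives
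\[
L_{S-}\le\lim L^J_{S-}\le\lim L^J_S\le L_S .
\]
Let the random times $S_1,S_2,\dots$ list each jump of $L$ exactly once, and set $\Delta_k=\Delta L_{S_k}$. All quantities indexed by $k$ are zero on $\{S_k=\infty\}$. Split each jump into left, middle and right parts:
\[
l_k=\lim L^J_{S_k-}-L_{S_k-},\qquad m_k=\lim\Delta L^J_{S_k},\qquad r_k=L_{S_k}-\lim L^J_{S_k}.
\]
We choose nonnegative versions with $l_k+m_k+r_k=\Delta_k$ everywhere and $l_k=0$ on $\{S_k=0\}$. For every finite random time $S$ we then have
\begin{equation}\label{leftlimit}
\lim L^J_{S-}=L_{S-}+\sum_kl_k\one_{S=S_k}.
\end{equation}
Apply \eqref{energy} to $L^J$ and keep only its jumps at $S_1,\dots,S_n$. Use weak lower semicontinuity of the $L^2$ norm, let $n\to\infty$, and compare with \eqref{energy} for $L$. This gives
\begin{equation}\label{upper}
v\le B(L,L)+\E\Big[\kappa(1-L_\infty)-\tfrac12\kappa^2+\tfrac12\sum_k(\Delta_k^2-m_k^2)\Big].
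\end{equation}

\medskip\noindent\emph{Step 3: the function $\phi$.}
Let $\bar L_t=L_t-\sum_kr_k\one_{t=S_k}$. This process is nondecreasing. Fix $M\in\K$, and let $W$ be the weak limit of $L^J$ in $L^2(\Prob(d\omega)\,dM_t(\omega))$. The natural map from $L^2(\Prob)$ into this space is bounded, hence weakly continuous. Therefore $W\le\Lambda_q$ on $\{t<q\}$, and $W=L_{S_k}-r_k$ on $\{t=S_k\}$. So $W\le\bar L$ almost everywhere, and \eqref{VI} yields
\begin{equation}\label{VIbar}
\E\int(1-\bar L_t)\,dM_t\le v\qquad(M\in\K).
\end{equation}
Define $c(\omega,x)=\sup\{1-\bar L_t(\omega):X_t(\omega)=x\}$, with $\sup\emptyset=0$. Its upper level sets are projections of Borel sets, so they are analytic. Similarly, the first visit $\theta(\omega,x)=\inf\{t:X_t(\omega)=x\}$ is universally measurable. When it is finite, right-continuity gives $X_\theta=x$, and so $c=1-\bar L_\theta$.

Let $\pi$ have marginals dominated by $\Prob$ and $\nu$. Restrict it to $\{\theta<\infty\}$ and take the image under $(\omega,x)\mapsto(\omega,\theta)$. This image disintegrates as $\Prob(d\omega)\,dM_t(\omega)$ with $M\in\K$. By \eqref{VIbar}, $\int c\,d\pi\le v$. Kellerer's theorem now provides $a$ and $\phi$ such that
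\begin{equation}\label{dual}
\E a+\int\phi\,d\nu\le v
\end{equation}
and $a+\phi(X_t)\ge1-\bar L_t$ for all $t$. Thus the slack $Z_t=a+\phi(X_t)-(1-L_t)$ satisfies
\begin{equation}\label{slack}
Z_t\ge0\ \text{ for all }t,\qquad Z_{S_k}\ge r_k .
\end{equation}

\medskip\noindent\emph{Step 4: a limit inequality.}
Let $L'_t=L_t-\sum_kl_k\one_{S_k\le t}$, which is again an allocation. We claim that every bounded nonnegative c\`adl\`ag process $H$ satisfies
\begin{equation}\label{limitineq}
\lim\E\int H_t\,dL^J_t\ge\Phi(H):=\E\Big[\int H_t\,dL'_t+\sum_kl_kH_{S_k-}\Big].
\end{equation}
By \eqref{leftlimit}, equality holds for $H=\zeta\one_{[0,S)}$, where $\zeta$ is a bounded random variable and $S$ is finite. It therefore holds for finite sums of such processes. For general $H$ and $\varepsilon>0$, put $R_0=0$ and
\[
R_{i+1}=(R_i+1)\wedge\inf\{t>R_i:|H_t-H_{R_i}|>\varepsilon\}.
\]
These times increase to infinity because $H$ is c\`adl\`ag. The processes $H^n=\sum_{i<n}H_{R_i}\one_{[R_i,R_{i+1})}$ are at most $H+\varepsilon$, and they increase to a step process that is at least $H-\varepsilon$. Hence
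\[
\lim\E\int H\,dL^J+\varepsilon\ge\sup_n\Phi(H^n)\ge\Phi(H)-\varepsilon,
\]
which proves the claim.

We use \eqref{limitineq} three times. First take $H=\psi(X)$, with $\psi\ge0$ bounded and continuous. Since $\nu^{L^J}\le\nu$, we obtain $\nu^{L'}\le\nu$.

Next choose a bounded continuous $\psi$ with $\int|\psi-\phi|\,d\nu<\varepsilon$, and take $H=(a+\psi(X)-1+L)^+$. Then $|H-Z|\le|\psi-\phi|(X)$. Both $L^J$ and $L'$ belong to $\K$, so replacing $H$ by $Z$ changes the expected integral against either of them by at most $\varepsilon$. Letting $\varepsilon\to0$ and using \eqref{slack},
\begin{equation}\label{second}
\lim\E\int Z\,dL^J\ge\E\int Z\,dL'\ge\E\sum_kr_k(m_k+r_k).
\end{equation}

Finally take $H=L_\infty-L$, for which $H_{S_k-}=H_{S_k}+\Delta_k$. Adding the identity $\lim\E[(1-L_\infty)L^J_\infty]=\E[(1-L_\infty)(L_\infty+\kappa)]$, we get
\begin{equation}\label{third}
\lim B(L,L^J)\ge B(L,L)+\E\Big[\kappa(1-L_\infty)+\sum_kl_k\Delta_k\Big].
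\end{equation}

\medskip\noindent\emph{Step 5: the energy comparison.}
By \eqref{dual}, for every $J$,
\[
v\ge\E\int\big(a+\phi(X_t)\big)\,dL^J_t=B(L,L^J)+\E\int Z\,dL^J .
\]
Take the limit, insert \eqref{second} and \eqref{third}, and compare with \eqref{upper}. For $\Delta=l+m+r$ we have
\[
l\Delta+r(m+r)-\tfrac12(\Delta^2-m^2)=\tfrac12(l^2+r^2).
\]
The comparison therefore reads
\[
\E\Big[\kappa^2+\sum_k(l_k^2+r_k^2)\Big]\le0 .
\]
So $\kappa$ and all the $l_k$ and $r_k$ vanish a.s. It follows that $L=L'\in\K$, and \eqref{upper} becomes $v\le B(L,L)$. Using \eqref{dual} again,
\[
0\ge\E a+\int\phi\,d\nu-B(L,L)=\E[a(1-L_\infty)]+\int\phi\,d(\nu-\nu^L)+\E\int Z\,dL .
\]
The three terms on the right are nonnegative, so each is zero. The second gives (ii). On $\{a>0\}$, the first gives $L_\infty=1$ and the third gives $L_t\le1-a$ for $dL$-almost all $t$. This is impossible, since $\{t:L_t\le1-a\}$ has $dL$-mass at most $1-a$. Hence $a=0$ a.s. Now \eqref{slack} and the third term give (i). \qed

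\subsection{Proof for Lemma \ref{comparison}}

We adapt the uniqueness argument of Loynes \cite{loynes}. Write $\tau=\tau_\phi$ and $\tau'=\tau_{\phi'}$. By regularity, almost surely,
\begin{equation}\label{order}
\tau'<\tau\ \Longrightarrow\ \phi'(X_{\tau'})\le U<\phi(X_{\tau'}),
\end{equation}
and the same holds with the two rules exchanged.

(i) For $u\in(0,1)$, let $A=\{\phi>\max(\phi',u)\}$. If $X_\tau\in A$, then $U>u$ and $\tau'\le\tau$. Moreover $X_{\tau'}\in A$, trivially if $\tau'=\tau$ and by \eqref{order} otherwise. Thus
\[
\{X_\tau\in A\}\subset\{X_{\tau'}\in A,\ U>u\}.
\]
Regularity of $\phi'$ also gives $\{\tau'<\infty,\ U\le u<\phi(X_{\tau'})\}\subset\{X_{\tau'}\in A,\ U\le u\}$. Since $\phi>0$ on $A$,
\[
\Prob\big(\tau'<\infty,\ U\le u<\phi(X_{\tau'})\big)\le\nu_{\phi'}(A)-\nu_\phi(A)=\nu_{\phi'}(A)-\nu(A)\le0.
\]
By \eqref{order}, these events with $u$ rational cover $\{\tau'<\tau\}$.

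(ii) Let $A=\{\phi\le\phi'\}$. If $X_{\tau'}\in A$, then $\tau\le\tau'$, and $X_\tau\in A$ by the exchanged form of \eqref{order}. So $\nu_{\phi'}(A)\le\nu_\phi(A)$. The measure $\nu-\nu_\phi$ is carried by $\{\phi=0\}\subset A$. Hence $(\nu-\nu_{\phi'})(A)\ge(\nu-\nu_\phi)(\X)$.

(iii) Let $A=\{(y,s):s\le t,\ \phi'(y,s)<\phi(y,s)\}$. As in (i), the disjoint events $\{X_\tau\in A\}$ and $\{\tau'\le t<\tau\}$ are both contained in $\{X_{\tau'}\in A\}$. The result follows because $\nu_\phi(A)=\nu(A)$. \qed

\section{}

\subsection{Proof for Theorem \ref{flex}}

A uniform variable can be split into several independent ones. We may therefore introduce fresh independent randomization at time $0$ whenever it is needed.

\medskip\noindent\emph{(b) implies (a).}
By truncation, (b) holds for every stopping time $S$ on $\{S<\infty\}$. Let $\nu$ be the law of $X_T$, let $\phi$ fill $\nu$, and put $A=\{\phi=0\}$. Apply (b) to the stopping time that equals $T$ or $\tau_\phi$ according to a fair coin. We obtain a single Borel function $p:\X\to[0,1]$ such that, for both $S=T$ and $S=\tau_\phi$,
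\[
\Prob(X_t\in A\text{ for some }t\ge S)=\E[p(X_S);S<\infty].
\]
We may take $p=1$ on $A$. The process cannot visit $A$ before $\tau_\phi$, so
\[
\int p\,d\nu\le\Prob(X\text{ visits }A)=\int p\,d\nu_\phi .
\]
The nonnegative measure $\nu-\nu_\phi$ is carried by $A$, so it vanishes.

\medskip\noindent\emph{(a) implies (b).}
Let $S$ be a bounded stopping time, let $b>0$, and let $A\in\F_S$ with $A\subset\{S<b\}$. Let $\sigma$ be the rule that fills the measure $\mu=\Prob(A,\ X_S\in\cdot\,)$. Fix $b\le t_1<\dots<t_{n+1}$ and Borel sets $O_1,\dots,O_n$, and put $C=\{G_{t_i}\in O_i\text{ for all }i\le n\}$.

Define a stopping time $T$ as follows. On $A$, let $T=S$. On $A^c$, let $T$ be the first $t_i$, $i\le n$, with $G_{t_i}\notin O_i$, or $t_{n+1}$ if there is none. By (a), some regular $\phi$ reproduces the law of $X_T$. If we change $\phi$ to $1$ at times $t\ge b$, we get a regular function with stopped distribution $\mu$. The uniqueness in Theorem \ref{main} shows that $\{\tau_\phi<b\}=\{\sigma<\infty\}$ a.s.

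Since $X_{\tau_\phi}$ has the law of $X_T$, we must have $\tau_\phi=t_{n+1}$ a.s.\ on $\{\tau_\phi\ge b\}\cap C$. Hence
\[
\Prob(\sigma=\infty,\ C)\le\Prob(T=t_{n+1})=\Prob(A^c\cap C).
\]
Sum this over the $2^n$ events obtained by replacing some of the $O_i$ by their complements. Both sides sum to $\Prob(A^c)$, so every one of the inequalities is an equality. Therefore $\Prob(A\cap C)=\Prob(\sigma<\infty,\ C)$, and the right side depends on $A$ only through $\mu$.

With a fresh uniform variable $V$, the event $\{S<b,\ V\le\Prob(A\mid X_S)\}$ gives the same measure $\mu$. It follows that
\[
\Prob(A\cap C)=\E[\Prob(A\mid X_S)\one_C].
\]
By a monotone class argument, this holds for all $C\in\sigma(G_t:t\ge b)$.

Now let $A\in\F_S$ be arbitrary. Apply the identity to $A\cap\{(j-1)/m\le S<j/m\}$ with $b=j/m$, and sum over $j$. Since $S$ is a function of $X_S$, we find that $A$ is conditionally independent, given $X_S$, of the path shifted by $(\lfloor mS\rfloor+1)/m$. Test against bounded continuous functions of finitely many coordinates and let $m\to\infty$. Right-continuity gives (b).

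\medskip\noindent\emph{The RGRST case.}
For almost every $t$, the variable $\epsilon_t$ is a.s.\ both the left and the right derivative of $G$ at $t$. Under (b), it is conditionally independent of itself given $G_t$. It is therefore a function of $G_t$, and equals $\tilde q(G_t,t)$. By Fubini's theorem, $G$ a.s.\ solves the differential equation. Conversely, if it does, uniqueness of solutions makes the path after $S$ a function of $X_S$, and (b) holds. \qed

\section{}

In this appendix we use the convex nonincreasing functions
\[
f_{\mathrm{TV}}(x)=(1-x)^+,\qquad f_\alpha(x)=\frac{x^{1-\alpha}-1}{\alpha-1},\qquad f_1(x)=-\ln x .
\]
The divergence $D_\alpha$ is a continuous increasing function of $\int f_\alpha(\rho)\,d\nu$. The value $C_\alpha$ corresponds to $c_\alpha=(\alpha^\alpha-1)/(\alpha-1)$, with $c_1=1$.

\subsection{Proof for Theorem \ref{bounds}}

For a regular $\phi$, write $\tau=\tau_\phi$ and $F(u)=\nu(\phi\le u)$. If $\phi(X_T)\le u$, then $X$ visits $\{\phi\le u\}$. Hence
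\begin{equation}\label{hall}
F(u)\le\Prob(\tau<\infty\mid U=u).
\end{equation}

(i) Let $\phi$ fill $\nu$. Since $\nu_\phi\le\nu$, the distance equals $\Prob(\tau=\infty)$. It is minimal by Lemma \ref{comparison}(ii). Put $R(u)=1-\Prob(\tau<\infty,\ U>u)$. Properties \ref{regular} and \ref{fills} give
\[
1-F(u)=\nu_\phi(\phi>u)\le1-R(u).
\]
The function $R$ is Lipschitz, and \eqref{hall} shows that $R'\ge F\ge R$ almost everywhere. Since $R(1)=1$, we conclude that $\Prob(\tau=\infty)=R(0)\le1/e$.

(ii) Consider an auxiliary process. With probability $\alpha/(1+\alpha)$ it is $X$, and otherwise it is a constant path whose value has law $\nu$. By Theorem \ref{main}, some $\phi$ fills $\nu/(1+\alpha)$ for this process. This $\phi$ is also regular for $X$. A path that stays at $x$ is stopped with probability $1-\phi(x)$, so
\[
\alpha\nu_\phi+(1-\phi)\nu\le\nu,\quad\text{with equality on }\{\phi>0\}.
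\]
On $\{\phi=0\}$ the inequality forces $\nu_\phi=0$. This proves \eqref{selfconsistent}.

Let $\Gamma(u)=\int_0^uF(s)\,ds=\int(u-\phi)^+d\nu$. By \eqref{hall}, regularity and \eqref{selfconsistent},
\[
\Gamma(u)\le\Prob(\tau<\infty,\ U\le u)\le\nu_\phi(\phi\le u)=\alpha^{-1}\big(uF(u)-\Gamma(u)\big).
\]
Thus $(1+\alpha)\Gamma(u)\le uF(u)$ on $[0,1]$. It follows that $u^{-1-\alpha}\Gamma(u)$ is nondecreasing and that $\Gamma(1)\le1/(1+\alpha)$. Hence
\begin{equation}\label{dominance}
\int(u-\phi)^+d\nu\le\frac{u^{1+\alpha}}{1+\alpha}=\int_0^1(u-x)^+\alpha x^{\alpha-1}dx\qquad(0\le u\le1).
\end{equation}
In particular $\nu(\phi=0)=0$. For $k(x)=f_\alpha(x/\alpha)$ and $0<x\le1$, Taylor's formula gives
\[
k(x)=k(1)-k'(1)(1-x)+\int_0^1(u-x)^+k''(u)\,du,
\]
with $-k'(1)\ge0$ and $k''\ge0$. So \eqref{dominance} implies
\[
\int f_\alpha(\phi/\alpha)\,d\nu\le\int_0^1f_\alpha(x/\alpha)\,\alpha x^{\alpha-1}dx=c_\alpha .
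\]
Since $\rho=\phi/\alpha$, this is the required bound. \qed

\subsection{Proof for Proposition \ref{sharp}}

The examples are analogues of the triangular graphs of \cite{KVV}. For $f=f_{\mathrm{TV}}$, put $w_*=\one_{[0,1]}$ and $\gamma=c_*=1/e$. For $f=f_\alpha$, put $w_*(t)=e^{-t/\alpha}/\alpha$, $\gamma=\alpha^\alpha$ and $c_*=c_\alpha$. In each case $w_*(t)$ minimizes $x\mapsto f(x)e^{-t}+\gamma x$ over $x\ge0$. Also $\int w_*\,dt=1$ and $\int f(w_*)e^{-t}dt=c_*$. Therefore every integrable $w\ge0$ satisfies
\begin{equation}\label{lagrange}
\int_0^\infty f(w(t))e^{-t}dt\ge c_*-\gamma\Big(\int_0^\infty w\,dt-1\Big).
\end{equation}

(i) Here $\nu$ is the measure $e^{-t}dt$ on the diagonal $\{(t,t)\}$. The time $\theta=\inf\{t:\phi(t,t)\le U\}$ is independent of $T$. If $X_{\tau_\phi}$ lies on the diagonal, regularity gives $\tau_\phi=\theta\le T$. So on the diagonal $\nu_\phi\le e^{-t}\Prob(\theta\in dt)$. The function $w(t)=\rho(t,t)$ thus has integral at most $1$, and \eqref{lagrange} applies.

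(ii) We first describe a family of smooth models. Let $K$ be a random positive integer, the patient's type. To each type $k$ attach a set $A_k$ of positive integers containing $k$. Put $I_j=(2j,2j+1)$ for $j\ge1$. Choose $C^\infty$ functions $g_k$ with $|g_k'|\le4$, $g_k(0)=0$, $g_k(1)=1/k$, and
\[
g_k=0\text{ on }I_j\text{ if }j\in A_k,\qquad g_k=2\text{ on }I_j\text{ if }j\notin A_k.
\]
Let $Y_0$, $V$ and $K$ be independent, where $Y_0$ and $V$ have $C^\infty$ densities with compact support in $(0,1)$. Set
\begin{equation}\label{model}
G_t=Y_0+5t+g_K(t),\qquad T=2K+V.
\end{equation}
The type can be read from $G_1-G_0$, so $T$ is a stopping time. The pair $X_T=(Y_0+5T,T)$ has a $C^\infty$ density. Let
\[
W_j=\{(y,t):t\in I_j,\ 0<y-5t<1\}.
\]
Then $\nu(W_j)=\Prob(K=j)$. The path meets $W_j$ only if $j\in A_K$, and in that case $G_t=Y_0+5t$ on $I_j$.

Now take $\Prob(K=k)=(1-s)s^{k-1}$ with $s=e^{-\delta}$, and $A_k=\{1,\dots,k\}$. Given any Borel $\phi$, let $N$ be the least $j$ such that $\phi(Y_0+5t,t)\le U$ for some $t\in I_j$. It is independent of $K$. If $X_{\tau_\phi}\in W_j$, then $K\ge j$ and $N=j$. This needs no regularity, since $I_j$ is open. So $\nu_\phi(W_j)\le s^{j-1}\Prob(N=j)$.

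The ratios $\rho_j=\mu(W_j)/\nu(W_j)$ therefore satisfy $(1-s)\sum_j\rho_j\le1$ when $\mu=\nu_\phi$, and by linearity also when $\mu$ is a mixture. Let $w=\rho_j$ on $[(j-1)\delta,j\delta)$. Jensen's inequality, the monotonicity of $f$, and \eqref{lagrange} give
\[
\int f(\rho)\,d\nu\ge\sum_j\nu(W_j)f(\rho_j)=\int_0^\infty f(w)e^{-t}dt\ge c_*-\gamma\Big(\frac{\delta}{1-e^{-\delta}}-1\Big).
\]
The right side tends to $c_*$ as $\delta\to0$. \qed

\subsection{Proof for Proposition \ref{hazard}}

The example is modeled on the graph in \cite{KVV} on which matching to a random neighbor performs poorly. Let $n\ge4$ and $\eta=n^{-1/2}$. Use the model \eqref{model} with $n+1$ types. Each type $k\le n$ has probability $(1-\eta)/n$ and $A_k=\{k\}$. Type $n+1$ has probability $\eta$ and $A_{n+1}=\{1,\dots,n+1\}$.

For a hazard rule $\tau$, put
\[
\lambda_j=\int_{I_j}h(Y_0+5t,t)\,dt,\qquad\Lambda=\lambda_1+\dots+\lambda_n .
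\]
Condition on $Y_0$. A patient of type $k\le n$ is stopped in $W_k$ with probability at most $\lambda_k$, and cannot be stopped in any other $W_j$. A patient of type $n+1$ is still present in $I_{n+1}$ with probability at most $e^{-\Lambda}$. Hence
\begin{align*}
\Prob(X_\tau\in W_1\cup\dots\cup W_n\mid Y_0)&\le\eta+\Lambda/n=\eta(1+\eta\Lambda),\\
\Prob(X_\tau\in W_{n+1}\mid Y_0)&\le\eta e^{-\Lambda}.
\end{align*}
For $T$, the corresponding probabilities are $1-\eta$ and $\eta$. Whenever the path is in $\bigcup_jW_j$, the value $Y_0=y-5t$ is a function of the state. If $\Prob(\Lambda=\infty)>0$, then $D_1(\nu\|\mu)=\infty$. Otherwise, Jensen's inequality for the statistic $(y-5t,\one_{W_{n+1}})$ gives
\[
D_1(\nu\|\mu)\ge\E\Big[\eta\Lambda+(1-\eta)\ln\frac{1-\eta}{\eta(1+\eta\Lambda)}\Big]\ge(1-\eta)\ln\frac{1-\eta}{\eta},
\]
because $\ln(1+\eta\Lambda)\le\eta\Lambda$. The right side tends to infinity with $n$. \qed

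\end{appendices}

\end{document}
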